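# Saddle Points That Can Trap SPSA Under Common Random Numbers: A Classification for Smooth Simulations

Claude

*Autonomous unpublished manuscript*

Common Random Numbers speed up Simultaneous Perturbation Stochastic Approximation (SPSA) by cancelling noise, but noise is also what normally pushes the iterates away from saddle points. We determine when this protection is lost, for Bernoulli perturbations, power-law gains, and sample paths whose Hessians are locally Lipschitz, uniformly in the random numbers. The answer is stated in terms of the Hessian of the loss and the covariance of the sample gradient at a strict saddle point. Outside two explicit families of such pairs, SPSA has probability zero of converging to the saddle from any starting point, unless it lands on the saddle exactly and stops. No noise is injected, and the simulation noise may cancel completely. For every pair in the two families, some simulation and choice of gains trap the algorithm. In particular, a saddle with invertible Hessian can trap SPSA in dimension two but in no higher dimension. Finite Difference Stochastic Approximation (FDSA) can be trapped at such saddles in every dimension above one.

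(*Common Random Numbers; Simultaneous Perturbation Stochastic Approximation (SPSA); Finite Difference Stochastic Approximation (FDSA); Saddle Points*)

## 1. Introduction

Suppose that the expected output of a simulation is to be minimized and that only the outputs can be observed. SPSA (Spall 1992) and FDSA estimate the gradient from differences between pairs of runs. The method of Common Random Numbers (CRN) drives both runs of a pair with one random stream. This raises the rate of convergence from $k^{-1/3}$ to $k^{-1/2}$, as L'Ecuyer and Yin (1998) showed for FDSA and Kleinman, Spall, and Naiman (1999) showed for SPSA.

Kleinman et al. assume that the iterates return infinitely often to a compact part of the domain of attraction of a minimizer. With independent streams, noise in every direction keeps the iterates from settling at a saddle point instead. Under CRN the noise covariances computed by Kleinman et al. can be singular. They are zero in the case most favorable to CRN, that of a purely additive error. We ask whether the variance reduction can make SPSA converge to a saddle point, and at which ones.

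Earlier results on saddle avoidance use one of three hypotheses.

- *Noise in an unstable direction.* This is assumed by Pemantle (1990), Brandière and Duflo (1996), and Raimond and Tarrès (2023). Ren et al. (2023) obtain complexity bounds for two-point methods by injecting such noise.
- *A random starting point.* Flokas et al. (2019), Chen et al. (2025), Muşat and Boumal (2026), and Qiu et al. (2026) show that only a null set of starting points is trapped. The last of these treats stochastic recursions without a lower bound on the noise. These results say nothing about a given starting point, such as a symmetric one.
- *Continuously distributed step sizes.* Chen et al. (2023) treat coordinate descent from every starting point that is not itself a saddle. They use random step sizes and a condition on the random unstable subspace.

Ziyin et al. (2023) discuss the difficulty of saddles at which the noise vanishes.

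We show that SPSA with smooth sample paths needs none of these hypotheses, except at saddles in two explicit families, and that neither family can be reduced. Elsewhere, a single nonzero step near the saddle, however small, leads to escape with probability bounded below. Suppose that all critical points are nondegenerate, the dimension is at least three, the sample Hessians are bounded, and the gain is small. Then bounded iterates converge to a local minimizer from all but countably many starting points.

The proof compares trajectories that share their future random numbers. Such couplings appear in Jin et al. (2017) and Ren et al. (2023), and a pathwise stable-manifold argument is the basis of Qiu et al. (2026). We also exchange two consecutive iterations, which produces a commutator in the spirit of Hörmander (1967). When the noise vanishes, we apply this exchange to the difference of two trajectories. The classification then reduces to a question about covering the vertices of a cube with two hyperplanes.

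Section 2 gives the setting and the results, §3 works out two examples, and §4 concludes. The proofs are in Appendix A.

## 2. Stochastic Approximation, Common Random Numbers, and Saddle Points

### 2.1. Stochastic Approximation Background

Let $L(\theta)=E[f(\theta,\omega)]$ for $\theta\in R^p$, and let $S=\{-1,1\}^p$ be the set of *sign vectors*. Write

$$D(\theta,c,u,\omega)=\frac{f(\theta+cu,\omega)-f(\theta-cu,\omega)}{2c}.$$

From a fixed starting point $\hat\theta_1$, SPSA with CRN and Bernoulli perturbations is the recursion

$$\hat\theta_{k+1}=\hat\theta_k-a_kD(\hat\theta_k,c_k,\Delta_k,\omega_k)\,\Delta_k. \tag{2.1}$$

In FDSA with CRN, the $l$th component of the step is $-a_kD(\hat\theta_k,c_k,e_l,\omega_k^l)$, where $e_l$ is the $l$th unit vector. The following assumptions hold throughout.

**Assumption (B1).** *The streams $\omega_k$ (or $\omega_k^l$) are independent copies of $\omega$. The $\Delta_k$ are uniform on $S$, independent of each other and of the streams.*

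**Assumption (B2).** *Each $f(\theta,\cdot)$ is integrable and each $f(\cdot,\omega)$ is twice continuously differentiable. On every bounded set, $\nabla f$ and $\nabla^2f$ are bounded and $\nabla^2f$ is Lipschitz in $\theta$, uniformly in $\omega$.*

**Assumption (B3).** *$a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, with $a,c,\gamma>0$ and $1/2<\alpha\le1$.*

These gains include those of Kleinman et al., who also require $2\alpha-2\gamma>1$ and $\alpha<4\gamma$.

A *strict saddle* is a point $\theta^\circ$ at which $\nabla L=0$ and $\nabla^2L$ has a negative eigenvalue. Its *pair* is

$$H=\nabla^2L(\theta^\circ),\qquad C=\mathrm{Cov}[\nabla f(\theta^\circ,\omega)].$$

Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $H$ with negative eigenvalues. Let $\lambda$ be the smallest modulus of a negative eigenvalue. By the computation that gives (2.10) and (2.11) of Kleinman et al., the limiting covariances of the SPSA and FDSA gradient estimates at $\theta^\circ$ are

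$$\Sigma=(\mathrm{tr}\,C)I+2(C-\mathrm{diag}\,C),\qquad \tilde\Sigma=\mathrm{diag}\,C. \tag{2.2}$$

For comparison, Theorem 2.2.4 of Raimond and Tarrès (2023) excludes convergence to $\theta^\circ$ in two situations. One is independent streams with locally bounded outputs, $\mathrm{Var}f(\theta^\circ,\omega)>0$, and $1/6<\gamma<\alpha-1/2$. The other is CRN with $\gamma>1/4$ and $Q\Sigma\ne0$ (for FDSA, $Q\tilde\Sigma\neq0$). Our main concern is the case $Q\Sigma=0$.

### 2.2. Saddle Points That Can Trap the Algorithms

Let $H$ be symmetric with a negative eigenvalue, and let $C$ be positive semidefinite. We call $(H,C)$ *exceptional* if one of the following holds.

**(E1)** For some $i\ne j$ and $s=\pm1$, with $v=e_i-se_j$ and $w=e_i+se_j$,

$$H=\mu ww^T-\nu vv^T,\qquad C=\sigma^2ww^T,$$

where $\nu>0$, $\mu\ge0$, $\sigma\ge0$, and $\mu+\sigma>0$.

**(E2)** $C=0$, and either $H$ has rank one or $H\Delta=0$ for some $\Delta\in S$.

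If $p\ge3$ and $H$ is invertible, the pair is never exceptional. If $p=2$, (E1) includes every invertible indefinite $H$ with $H_{11}=H_{22}$, paired with $C=0$.

Let $\mathcal G_k$ be the sigma field generated by $\omega_1,\dots,\omega_k$ and $\Delta_1,\dots,\Delta_{k-1}$. Let

$$m_k=\max_{\Delta\in S}|D(\hat\theta_k,c_k,\Delta,\omega_k)|.$$

Thus $m_k>0$ whenever iteration $k$ moves.

**Theorem 2.1.** *Assume* (B1)–(B3), *and let $\theta^\circ$ be a strict saddle whose pair is not exceptional. There are $\rho,\eta>0$ and $k_0$, not depending on the starting point, such that SPSA has the following properties. Here $B$ is the closed ball of radius $\rho$ about $\theta^\circ$.*

*(i) For $k\ge k_0$ and $n\ge k+3$,*

$$P(\hat\theta_j\notin B\text{ for some }k\le j\le n\mid\mathcal G_k)\ge\eta$$

*almost surely on the event that $m_k>0$ and*

$$\sum_{j=k}^{n-1}a_j\ge\frac3\lambda\log\frac1{\rho a_k^3m_k}. \tag{2.3}$$

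*If $C\ne0$, this holds with $m_k$ replaced by $1$.*

*(ii) Almost surely, if $\hat\theta_k\in B$ for all large $k$, then the sequence is eventually constant. If $C\ne0$, the probability that $\hat\theta_k\in B$ for all large $k$ is zero.*

If $\alpha<1$ and $m_k$ is at least a negative power of $k$, condition (2.3) asks for $O(k^\alpha\log k)$ iterations. The possibility of stopping in (ii) cannot be removed, since an even function started at the origin never moves. It is visible to the user, because the two runs then tie at every later iteration.

The saddles need not be isolated.

**Corollary 2.1.** *Assume* (B1)–(B3). *From any starting point, the following holds almost surely. If SPSA converges to a strict saddle whose pair is not exceptional, then $C=0$ there and the iterates equal that point from some time on.*

The next theorem shows that the list of exceptional pairs is exact.

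**Theorem 2.2.** *For every exceptional pair there are a simulation, gains, and a starting point satisfying* (B1)–(B3) *with the following property. With positive probability, SPSA moves infinitely often and converges to a strict saddle having that pair. The gains can be chosen with $2\alpha-2\gamma>1$ and $\alpha<4\gamma$. In case* (E1) *the simulation is quadratic, the probability is one, and all gains in* (B3) *with $4a\mu<1$ work.*

Adding to $f$ a bounded random term that does not depend on $\theta$ leaves these trajectories unchanged, but it restores escape under independent streams. In this sense CRN creates the traps.

**Corollary 2.2.** *Assume* (B1)–(B3), *let $p\ge3$, and suppose that every critical point of $L$ has an invertible Hessian. Almost surely on $\{\sup_k\|\hat\theta_k\|<\infty\}$, SPSA either converges to a local minimizer or stops at a strict saddle with $C=0$. If also $ap\sup_{\theta,\omega}\|\nabla^2f(\theta,\omega)\|<1$, the second outcome has probability zero for all but countably many starting points.*

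The traps in (E1) are specific to the Bernoulli law, which is the usual choice because of its asymptotic optimality (Sadegh and Spall 1998). For other laws, the last factor in (2.1) is the vector $\Delta_k^{-1}$ of reciprocals, and $m_k$ is a maximum over the support.

**Corollary 2.3.** *Let the components of $\Delta_k$ instead be independent, with a common symmetric law on a finite set of at least four nonzero numbers. Then the conclusions of Theorem 2.1 hold at every strict saddle with $C\ne0$. If $p\ge2$, they also hold at every strict saddle with invertible $H$.*

For FDSA, the classical noise condition is essentially the best possible.

**Proposition 2.1.** *Assume* (B1)–(B3). *If $Q\tilde\Sigma\ne0$, FDSA converges to $\theta^\circ$ with probability zero from every starting point.*

*Conversely, let $(H,C)$ satisfy $Q\tilde\Sigma=0$ and $a\|H\|<1$, and suppose that $C\ne0$ or that $H$ has a positive eigenvalue. Then for some quadratic simulation and starting point, FDSA almost surely moves infinitely often and converges to a strict saddle with pair $(H,C)$.*

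## 3. Illustration of Results

### 3.1. Two Simulations

Let $p\ge2$ and let $\omega$ be uniform on $(-1,1)$. Take $\alpha=1$, $\gamma=0.49$, and $a\le1/(4p)$. Consider

$$f_1=(\theta_1+\theta_2-\omega)^2+((\theta_1-\theta_2)^2-1)^2+\sum_{l\ge3}\theta_l^2,\qquad \hat\theta_1=(1,\dots,1)^T,$$

$$f_2=\cos\theta_1+\frac12\sum_{l\ge2}\theta_l^2+\omega,\qquad \hat\theta_1=(0,1,\dots,1)^T.$$

In both cases the origin is a strict saddle with invertible Hessian and $Q\Sigma=0$. The entries of Table 1 are exact. Its last column follows from the theorem of Raimond and Tarrès quoted in §2.1.

**Table 1. Probability of Convergence to the Saddle at the Origin**

| Simulation | SPSA, CRN | FDSA, CRN | Either, independent streams |
|---|---|---|---|
| $f_1$, $p=2$ | 1 | 0 | 0 |
| $f_1$, $p\ge3$ | 0 | 0 | 0 |
| $f_2$, $p\ge2$ | 0 | 1 | 0 |

### 3.2. Interpretation of Results

For $f_1$ with $p=2$, perturbations across the diagonal give ties, and perturbations along it keep the iterate on it. The sum $y=\theta_1+\theta_2$ follows $y_{k+1}=y_k-8a_kI_k(y_k-\omega_k)$, where $I_k$ indicates $\Delta_{k1}=\Delta_{k2}$. Hence $y_k\to0$. FDSA escapes by Proposition 2.1, because its coordinates use separate streams.

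A third parameter frees SPSA, although this parameter has no noise and does not interact with the others in $f_1$. Steps with $\Delta_{k1}=\Delta_{k2}$ put noise into $\theta_3$. Steps with $\Delta_{k1}=-\Delta_{k2}$ then attribute part of the slope in $\theta_3$ to the unstable direction.

For $f_2$, CRN cancels all the noise. FDSA keeps $\theta_1=0$ and contracts the other coordinates. The SPSA step maps are injective and fix the origin, so SPSA never lands there. The pair is not exceptional, and Corollary 2.1 applies.

## 4. Conclusions

For smooth sample paths, CRN can trap Bernoulli SPSA only at strict saddles whose pairs are in (E1) or (E2), apart from exact stopping. The mixing of coordinates that adds variance to the SPSA gradient estimate takes over the protective role of the cancelled noise. FDSA has no such mixing.

The classification is a worst-case statement about the pair $(H,C)$, so a particular simulation with an exceptional pair may still be harmless. Our constants depend on the dimension and on the saddle, and Theorem 2.1 is not a complexity bound. We have not treated sample paths with kinks or jumps.

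## A. Proofs for the Pure CRN Setting

Translate $\theta^\circ$ to $0$. Let $\zeta_k$ denote all the randomness of iteration $k$, and write either algorithm as

$$\hat\theta_{k+1}=\hat\theta_k-a_kG(\hat\theta_k,c_k,\zeta_k).$$

Since $D(\theta,c,u,\omega)=\frac12\int_{-1}^1u^T\nabla f(\theta+tcu,\omega)\,dt$, the map $G$ extends to $c=0$. By (B2), $G$ and its Jacobian $J$ in $\theta$ are bounded and Lipschitz in $(\theta,c)$ for $\|\theta\|\le1$ and $0\le c\le1$, uniformly in $\zeta$.

Put $X=G(0,0,\zeta)$ and $Y=J(0,0,\zeta)$, so that $EX=0$ and $EY=H$. For SPSA,

$$X=\Delta\Delta^T\nabla f(0,\omega),\qquad Y=\Delta\Delta^T\nabla^2f(0,\omega).$$

The letter $K$ and the symbol $O(\cdot)$ denote constants that do not depend on $\rho$, on time indices, or on the random inputs. The radius $\rho\le1/2$ is taken small in terms of these constants.

The series $R_j=\sum_{i\ge j}a_i(Y_i-H)$ converges almost surely, because its terms are independent, centered, and $O(a_i)$. So $R_j\to0$. Choose $k_0$ so that, for $k\ge k_0$,

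$$a_k\le\rho,\qquad c_k\le\rho,\qquad P\Big(\sup_{j\ge k}\|R_j\|>\rho\Big)\le\rho.$$

Since $\alpha\le1$, we also have

$$a_k-a_{k+1}=O(a_k^2),\qquad c_k-c_{k+1}=O(\rho a_k). \tag{A.1}$$

Let $J_j[x,y]$ be the average of $J(\cdot,c_j,\zeta_j)$ over the segment from $x$ to $y$. For $x,y\in B$ and $j\ge k_0$, it equals $Y_j+O(\rho)$.

Fix a horizon $n$. Define

$$\tau_j=\prod_{i=j}^{n-1}(1+\lambda a_i/2)^{-1}.$$

Let $q_j(x)$ be the probability that the trajectory started from $x$ at time $j$ is outside $B$ at some time in $[j,n]$.

**Lemma A.1.** *Let $0\le\epsilon\le\lambda/16$ and $b_m\ge0$. For $m\le j<n$, suppose that $a_j\|H\|\le1$, $b_{j+1}=(1+\lambda a_j/2)b_j$, and*

$$z_{j+1}=(I-a_jH)z_j+a_j\xi_j,\qquad\|\xi_j\|\le\epsilon\|z_j\|+b_j.$$

*If $\|z_n\|\le8b_n/\lambda$, then for $m\le j\le n$,*

$$\|Qz_j\|\le\frac8\lambda(\epsilon\|z_j\|+b_j),\qquad\|z_j\|\le2\pi_j\|z_m\|+\frac{24}\lambda b_j,$$

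*where $\pi_j=\prod_{i=m}^{j-1}(1+2\epsilon a_i)$.*

*Proof.* Put $u_j=\|Qz_j\|$, $s_j=\|(I-Q)z_j\|$, and $r_j=\epsilon s_j+b_j$. Then

$$u_{j+1}\ge(1+\lambda a_j)u_j-a_j(\epsilon u_j+r_j),\qquad s_{j+1}\le s_j+a_j(\epsilon u_j+r_j).$$

The second inequality gives $r_{j+1}\le(1+\lambda a_j/2+\epsilon a_j)r_j+\epsilon^2a_ju_j$. Therefore $V_j=u_j-8r_j/\lambda$ satisfies

$$V_{j+1}\ge\Big[1+a_j\Big(\lambda-\epsilon-\frac{8\epsilon^2}\lambda\Big)\Big]u_j-\Big[1+a_j\Big(\frac{5\lambda}8+\epsilon\Big)\Big]\frac{8r_j}\lambda\ge\Big(1+\frac{3\lambda a_j}4\Big)V_j.$$

Since $V_n\le0$, every $V_j\le0$. This proves the first bound.

It follows that $\epsilon u_j\le r_j$, so $s_{j+1}\le(1+2\epsilon a_j)s_j+2a_jb_j$. Induction gives $s_j\le\pi_js_m+8b_j/\lambda$. Finally, $\|z_j\|\le u_j+s_j\le2s_j+8b_j/\lambda$. □

The next lemma says that the points that stay near the saddle form a nearly flat set of bounded curvature.

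**Lemma A.2.** *Let $k_0\le m\le n$ and $\sup_{j\ge m}\|R_j\|\le\rho$. Suppose that the trajectories started at time $m$ from $x,y,x',y'$, all with the same inputs, stay in $B$ through time $n$. Put $z=(x-y)-(x'-y')$. Then*

$$\|Q(x-y)\|\le K(\rho\|x-y\|+\tau_m), \tag{A.2}$$

$$\|Qz\|\le K\big(\rho\|z\|+\|x-y\|(\|x-x'\|+\|y-y'\|)+\tau_m\big). \tag{A.3}$$

*Proof.* Consider a recursion $z_{j+1}=(I-a_jA_j)z_j+a_jh_j$ with $A_j=Y_j+O(\rho)$. We average it by the change of variables $\tilde z_j=(I-R_j)z_j$, a form of the perturbed-state device (Kushner and Yin 2003). From $R_j=R_{j+1}+a_j(Y_j-H)$,

$$(I-R_{j+1})(I-a_jA_j)=(I-a_jH)(I-R_j)+a_j(Y_j-A_j+R_{j+1}A_j-HR_j).$$

So $\tilde z_j$ obeys the recursion of Lemma A.1, with $\|\xi_j\|\le\epsilon\|\tilde z_j\|+2\|h_j\|$ and $\epsilon=K\rho\le\lambda/16$. Also $\|\tilde z_j-z_j\|\le\rho\|z_j\|$.

First take $z_j=x_j-y_j$, the difference of two trajectories. Here $A_j=J_j[x_j,y_j]$ and $h_j=0$. Lemma A.1 with $b_j=\lambda\tau_j$ gives (A.2) and

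$$\|x_j-y_j\|\le K(\pi_j\|x-y\|+\tau_j). \tag{A.4}$$

The same bound holds for any two of the four trajectories.

Next take $z_j=(x_j-y_j)-(x_j'-y_j')$. Now $A_j=J_j[x_j',y_j']$ and

$$h_j=(J_j[x_j',y_j']-J_j[x_j,y_j])(x_j-y_j).$$

Thus $\|h_j\|\le KU_jW_j$, where $U_j=\|x_j-y_j\|$ and $W_j=\|x_j-x_j'\|+\|y_j-y_j'\|$. Both factors are bounded, so (A.4) gives $U_jW_j\le K(\pi_j^2U_mW_m+\tau_j)$.

Since $(1+2\epsilon a_i)^2\le1+\lambda a_i/2$, we have $\pi_j^2\le\tau_j/\tau_m$. Lemma A.1 therefore applies with $b_j=K(U_mW_m+\tau_m)\tau_j/\tau_m$, and it gives (A.3). □

Let $\zeta'$ be an independent copy of $\zeta$. For a bounded random vector $Z=Z(\zeta)$, write $Z'=Z(\zeta')$ and $Y'=Y(\zeta')$, and define the seminorm

$$\Gamma(Z)=E\|QZ\|+E\|Q(Y'Z-YZ')\|.$$

**Lemma A.3.** *Let $k\ge k_0$ and $n\ge k+2$. For every $x$,*

$$\Gamma(X)\le K\big(\rho+q_k(x)+\tau_k/a_k^2\big). \tag{A.5}$$

*If $X=0$ almost surely, then for all $x,y$,*

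$$\Gamma(Y(x-y))\le K\big((\rho+q_k(x)+q_k(y))\|x-y\|+\tau_k/a_k^2\big). \tag{A.6}$$

*Proof.* We may assume that $x,y\in B$ and $x\neq y$, since $q_k=1$ outside $B$. Take $\zeta,\zeta'$ independent of $\{\zeta_j\}$, and run the algorithm from time $k$ with the four input sequences

$$(\zeta,\zeta_{k+1},\dots),\quad(\zeta',\zeta_{k+1},\dots),\quad(\zeta,\zeta',\zeta_{k+2},\dots),\quad(\zeta',\zeta,\zeta_{k+2},\dots).$$

Each has the correct law. Let $\Omega_0$ be the event that $\sup_{j\ge k}\|R_j\|\le\rho$ and that all four trajectories from $x$ stay in $B$ through time $n$. For (A.6), require the same of those from $y$. Then $P(\Omega_0^c)\le\rho+4q_k(x)$, with $4q_k(y)$ added in the second case.

We work on $\Omega_0$. Superscripts list the inputs used so far. Lemma A.2 applies at time $k+1$ to the first two sequences and at time $k+2$ to the last two. Also, $\tau_{k+2}\le K\tau_k$.

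*Proof of* (A.5). After one step, $x^\zeta-x^{\zeta'}=-a_k(X-X'+O(\rho))$. By (A.2),

$$\|Q(X-X')\|\le K(\rho+\tau_k/a_k).$$

Write $G=G(x,c_k,\zeta)$ and $G'=G(x,c_k,\zeta')$. By (A.1), $G(x^\zeta,c_{k+1},\zeta')=G'-a_kY'X+O(\rho a_k)$. Hence

$$x^{\zeta\zeta'}=x-a_kG-a_{k+1}G'+a_ka_{k+1}Y'X+O(\rho a_k^2).$$

Exchanging the two inputs and subtracting gives

$$x^{\zeta\zeta'}-x^{\zeta'\zeta}=a_ka_{k+1}\{Y'X-YX'-\kappa_k(X-X')+O(\rho)\}, \tag{A.7}$$

where $\kappa_k=(a_k-a_{k+1})/(a_ka_{k+1})$ is bounded. By (A.2) and the one-step bound,

$$\|Q(Y'X-YX')\|\le K(\rho+\tau_k/a_k^2).$$

These random variables are bounded off $\Omega_0$. Take expectations, and use $E\|QX\|\le E\|Q(X-X')\|$, which holds because $EX=0$.

*Proof of* (A.6). Put $\delta=x-y$, $e=\delta/\|\delta\|$, and $Z=Ye$. Let $A$ and $A'$ be the averages of $J(\cdot,c_k,\zeta)$ and $J(\cdot,c_k,\zeta')$ over the segment from $x$ to $y$. Then $x^\zeta-y^\zeta=(I-a_kA)\delta$, and so

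$$(x^\zeta-y^\zeta)-(x^{\zeta'}-y^{\zeta'})=-a_k\|\delta\|(Z-Z'+O(\rho)).$$

Because $X=0$, each step has length $O(\rho a_k)$. Thus (A.3) gives

$$\|Q(Z-Z')\|\le K\big(\rho+\tau_k/(a_k\|\delta\|)\big).$$

The short step length and (A.1) also show that the averaged Jacobian for a second step with input $\zeta'$ is $A'+O(\rho a_k)$. Therefore

$$x^{\zeta\zeta'}-y^{\zeta\zeta'}=(I-a_{k+1}A')(I-a_kA)\delta+O(\rho a_k^2\|\delta\|).$$

Subtracting the same expression with the inputs exchanged leaves

$$a_ka_{k+1}\|\delta\|\{Y'Z-YZ'-\kappa_k(Z-Z')+O(\rho)\}.$$

By (A.7) with $X=0$, both $x^{\zeta\zeta'}-x^{\zeta'\zeta}$ and $y^{\zeta\zeta'}-y^{\zeta'\zeta}$ are $O(\rho a_k^2)$. So (A.3) gives

$$\|Q(Y'Z-YZ')\|\le K\big(\rho+\tau_k/(a_k^2\|\delta\|)\big).$$

Finally, apply (A.2) to $x^\zeta-y^\zeta=\delta+O(\rho\|\delta\|)$. Since $Q$ commutes with $H$, this gives

$$\|QEZ\|=\|HQe\|\le K(\rho+\tau_k/\|\delta\|).$$

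Take expectations as before, use $E\|QZ\|\le E\|Q(Z-Z')\|+\|QEZ\|$, and multiply by $\|\delta\|$. □

So far we have not used the form of the perturbations. The Bernoulli law enters in the next lemma.

**Lemma A.4.** *For SPSA, let $Z=\Delta\Delta^Th(\omega)$, where $h$ is bounded and not almost surely zero. If $\Gamma(Z)=0$, then $H=\mu ww^T-\nu vv^T$ with $v,w$ as in* (E1)*, $\nu>0$, and $\mu\ge0$. Moreover, $h$ is almost surely a multiple of $w$.*

*Proof.* For $u\ne0$, let $N(u)=\{\Delta\in S:u^T\Delta=0\}$. Flipping a coordinate in the support of $u$ maps $N(u)$ into its complement. So $N(u)$ contains at most half of $S$.

Suppose it contains exactly half. Then each such flip exchanges $N(u)$ with its complement, and two flips preserve it. Hence $u_i\Delta_i+u_j\Delta_j=0$ for all $\Delta\in N(u)$ and all distinct $i,j$ in the support. This is impossible for three indices, and a support of size one gives $N(u)=\emptyset$. So $u$ is a multiple of some $e_i\pm e_j$. In that case $N(u)$ spans $u^\perp$.

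Let $v$ be an eigenvector of $H$ with a negative eigenvalue. Since $QZ=0$ almost surely, $N(v)\cup N(h(\omega))=S$ for almost every $\omega$ with $h(\omega)\ne0$. Both sets must be exactly half of $S$. After scaling, $v=e_i-se_j$, and $N(h(\omega))=N(w)$ for $w=e_i+se_j$. So $h$ is almost surely a multiple of $w$.

Now fix $\Delta\in N(v)$ and $\Delta'\in N(w)$. Then $Z'=0$, and the vanishing of the second term of $\Gamma$ gives

$$0=v^TY'Z=(v^T\Delta')\,\big(\Delta'^T\nabla^2f(0,\omega')\Delta\big)\,\big(\Delta^Th(\omega)\big)\quad\text{a.s.}$$

The first factor is nonzero. The last is nonzero with positive probability and is independent of $\omega'$. So the middle factor vanishes almost surely, and $\Delta'^TH\Delta=0$.

It follows that $H$ maps $v^\perp$ into the span of $w$. Since $H$ is symmetric, it has the form $\mu ww^T-\nu vv^T$. If $\mu<0$, the same argument with $w$ in place of $v$ would make $h$ a multiple of $v$ as well, which is impossible. □

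**Proof of Theorem 2.1.** We have $\tau_k\le\exp(-\frac\lambda3\sum_{j=k}^{n-1}a_j)$. So (2.3) implies $\tau_k\le\rho a_k^3m_k$.

Suppose first that $C\ne0$, with $m_k$ replaced by $1$. Apply Lemma A.4 with $h=\nabla f(0,\omega)$. Since (E1) fails, $\Gamma(X)>0$. Then (A.5) at time $k+1$ gives $\Gamma(X)\le K(\rho+q_{k+1}(x))$ for every $x$. For small $\rho$, this bounds $q_{k+1}$ below by a positive constant, which proves (i).

Now suppose that $C=0$, so that $X=0$ almost surely. The matrix $H$ does not have the form in Lemma A.4, since $\mu>0$ would give (E1) and $\mu=0$ would give (E2). Applying that lemma with $h=\nabla^2f(0,\omega)e$ shows that $\Gamma(Ye)>0$ whenever $He\ne0$. Comparing these two seminorms on $R^p$,

$$\|He\|\le K\,\Gamma(Ye)\quad\text{for all }e. \tag{A.8}$$

For functions $d:S\to R$, consider the seminorm

$$\max_{\Delta,\Delta'}\|H(d(\Delta)\Delta-d(\Delta')\Delta')\|.$$

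If it vanishes, then $d(\Delta)H\Delta$ is the same vector for every $\Delta$. If that vector were nonzero, $H$ would have rank one. So it is zero, and then $d=0$ because no $H\Delta$ vanishes. The seminorm is therefore a norm, and it is at least $K^{-1}\max_\Delta|d(\Delta)|$.

Condition on $\mathcal G_k$ and take $d(\Delta)=D(\hat\theta_k,c_k,\Delta,\omega_k)$. The possible next iterates are $x_\Delta=\hat\theta_k-a_kd(\Delta)\Delta$. Put $\bar q=\max_\Delta q_{k+1}(x_\Delta)$. By (A.8) and by (A.6) at time $k+1$,

$$a_km_k\le K\max_{\Delta,\Delta'}\|H(x_\Delta-x_{\Delta'})\|\le K\big((\rho+\bar q)a_km_k+\tau_k/a_k^2\big).$$

Under (2.3) this gives $1\le K(\rho+\bar q)$. For small $\rho$ we obtain $\bar q\ge1/(2K)$. The conditional exit probability is at least $2^{-p}\bar q$, which proves (i).

For (ii), let $F_l$ be the event that $\hat\theta_j\in B$ for all $j\ge l$. Let $n\to\infty$ in (i). For $k\ge\max(l,k_0)$, this gives $P(F_l\mid\mathcal G_k)\le1-\eta$ on $\{m_k>0\}$, and almost everywhere if $C\ne0$. Lévy's zero-one law gives $P(F_l\mid\mathcal G_k)\to1$ almost surely on $F_l$. Hence $m_k=0$ for all large $k$ almost surely on $F_l$, and $P(F_l)=0$ if $C\ne0$. Take the union over $l$. □

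**Proof of Corollary 2.1.** By the Lindelöf property, countably many of the interiors of the balls in Theorem 2.1 cover the nonexceptional strict saddles with $C\ne0$. The same holds for those with $C=0$. A sequence that converges to one of these saddles eventually stays in a ball of the corresponding cover. Apply part (ii) to each ball. □

**Proof of Theorem 2.2.** There are three constructions.

*Case* (E1). Let $f=\frac12\theta^TH\theta+\sigma\omega w^T\theta$, where $\omega=\pm1$ with equal probabilities, and start at $w$. Put $y_k=w^T\hat\theta_k$. While $v^T\hat\theta_k=0$, the step is

$$-a_k(\mu y_k+\sigma\omega_k)(w^T\Delta_k)\Delta_k.$$

Since $(v^T\Delta)(w^T\Delta)=0$ on $S$, we have $v^T\hat\theta_k=0$ for all $k$. Also

$$y_{k+1}=y_k-4a_kI_k(\mu y_k+\sigma\omega_k),$$

where $I_k$ indicates $w^T\Delta_k\ne0$.

If $\mu>0$, each $y_{k+1}$ is a convex combination of $y_k$ and $-\sigma\omega_k/\mu$. So this scalar Robbins–Monro recursion is bounded and tends to $0$. If $\mu=0$, it is an $L^2$-bounded martingale. Each coordinate other than $i,j$ is a martingale with increments $O(a_k)$.

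Thus $\hat\theta_k$ converges to a point of $\ker H$, and every such point is a strict saddle with pair $(H,C)$. Each iteration moves with conditional probability at least $1/4$; when $\sigma=0$, this uses that $4a\mu<1$ keeps $y_k\ne0$. So there are infinitely many moves.

*Case* (E2), *with $H\Delta^\circ=0$ for a sign vector $\Delta^\circ$.* Choose a smooth even function $\chi$ on the unit sphere that equals $1$ at $\pm\Delta^\circ/\sqrt p$ and vanishes near the other normalized sign vectors. Let

$$f(\theta)=\tfrac12\theta^TH\theta+|\theta^T\Delta^\circ/p|^{7/2}\chi(\theta/\|\theta\|),\qquad f(0)=0.$$

This function is $C^3$, and the origin has pair $(H,0)$. Take $\alpha=0.7$, $\gamma=0.18$, $c=1$, and $a<1/10$.

There is a $\kappa\in(0,1/2]$ with the following property. If $\hat\theta_k=t_k\Delta^\circ$ with $0<t_k\le\kappa c_k$, and $\Delta_k\ne\pm\Delta^\circ$, then both measurements are made where $\chi=0$. They are equal because $H\Delta^\circ=0$, so there is no move. If instead $\Delta_k=\pm\Delta^\circ$, the iterate stays on the line and the mean value theorem gives

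$$t_{k+1}=t_k-a_k\frac{(c_k+t_k)^{7/2}-(c_k-t_k)^{7/2}}{2c_k}=t_k(1-\beta_ka_kc_k^{3/2}),\qquad\tfrac12\le\beta_k\le10.$$

Let $I_k$ indicate $\Delta_k=\pm\Delta^\circ$, and put $T_k=\sum_{j<k}a_jc_j^{3/2}I_j$. Almost surely $T_k$ grows like $k^{0.03}$, so $W=\sup_kc_k^{-1}e^{-T_k/2}$ is finite. Choose $t_1>0$ with $P(t_1W\le\kappa)>0$. On that event, induction gives $0<t_k\le t_1e^{-T_k/2}\le\kappa c_k$ for all $k$. The iterates move infinitely often and tend to $0$.

*Case* (E2), *with $H=-\nu vv^T$ and $v^T\Delta\ne0$ on $S$.* Let $r_i$ be the finitely many distinct values of $|v^T\Delta|$. Take $\alpha=0.7$. Choose $\gamma\in(0.175,0.2)$ so that $(r_i/r_l)^{1/\gamma}$ is irrational for $i\ne l$. The numbers $c_kr_i$ are then distinct and accumulate only at $0$.

Choose smooth functions $\chi_{ki}$ with disjoint compact supports in $(0,\infty)$, each equal to $1$ near $c_kr_i$. For a sequence $u_k$ decreasing strictly to $0$, put

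$$h_{ki}=2c_k\Big(\nu u_kr_i+\frac{u_k-u_{k+1}}{a_kr_i}\Big),\qquad\ell(u)=-\frac\nu2u^2+\sum_{k,i}h_{ki}\chi_{ki}(u).$$

Let $u_k$ decrease so fast that $u_k<c_kr_i$, that $\chi_{ki}(u_k+c_kr_i)=1$, and that the series converges in $C^3$. Its sum vanishes for $u\le0$, so $\ell'(0)=0$ and $\ell''(0)=-\nu$.

Take $f(\theta)=\ell(v^T\theta)$ and $v^T\hat\theta_1=u_1$. If $v^T\hat\theta_k=u_k$, the choice of $h_{ki}$ makes the step equal to

$$-(u_k-u_{k+1})\frac{\Delta_k}{v^T\Delta_k}.$$

Hence $v^T\hat\theta_{k+1}=u_{k+1}$. The steps are nonzero and summable. The limit lies in $v^\perp$, where every point is a strict saddle with pair $(H,0)$. □

**Proof of Corollary 2.2.** Write $G(\hat\theta_k,c_k,\zeta_k)=\nabla L(\hat\theta_k)+\xi_k+b_k$, where $\xi_k=G(\hat\theta_k,0,\zeta_k)-\nabla L(\hat\theta_k)$ is a martingale difference. On the event that the iterates are bounded, $b_k\to0$, and $\sum a_k\xi_k$ converges almost surely by localization.

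A bounded recursion with these two properties converges to a critical point of $L$ when the critical points are isolated (Benaïm 1999, §§4–6). The limit is a local minimizer or a nonexceptional strict saddle. Corollary 2.1 gives the first claim.

Under the bound on $a$, we have $a_k\sup\|J\|<1$, so every step map is injective. Fix $k$ and a critical point $\theta^\circ$, and use the same inputs for all starting points. The events $\{\hat\theta_k=\theta^\circ\}$ for different starting points are then disjoint, so only countably many have positive probability. There are countably many choices of $k$ and $\theta^\circ$. □

**Proof of Corollary 2.3.** Symmetry gives $E[\Delta^{-1}\Delta^T]=I$, so Lemmas A.1–A.3 apply unchanged. For nonzero $v$ and $h$, each of the equations $v^T\Delta^{-1}=0$ and $h^T\Delta=0$ holds on at most a quarter of the points of the support. Hence $E\|Q\Delta^{-1}\Delta^Th(\omega)\|>0$ unless $h=0$ almost surely. This replaces Lemma A.4.

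The rest of the proof of Theorem 2.1 applies with steps $-a_kd(\Delta)\Delta^{-1}$, and with the smallest atom of $\Delta$ in place of $2^{-p}$. The seminorm on $d$ is a norm when $H$ is invertible and $p\ge2$. □

**Proof of Proposition 2.1.** For FDSA, $X$ has mean zero and covariance $\tilde\Sigma$. If $Q\tilde\Sigma\ne0$, then $\Gamma(X)>0$. Inequality (A.5) and Lévy's law give the first claim, as in Theorem 2.1.

For the converse, let $f=\frac12\theta^TH\theta+\theta^TC^{1/2}\omega$, with $\omega$ uniform on $S$. The step is $-a_k(H\hat\theta_k+X_k)$, and $QX_k=0$ almost surely. Start at $0$ if $C\ne0$, and otherwise at an eigenvector with a positive eigenvalue. Then $Q\hat\theta_k=0$ for all $k$.

The component in $\ker H$ is an $L^2$-bounded martingale. The components with positive eigenvalues are scalar Robbins–Monro recursions and tend to $0$. So the iterates converge to a point of $\ker H$, which has pair $(H,C)$. If $C\ne0$, the conditional probability of a move is bounded below. If $C=0$, the iterate is multiplied by a factor in $(0,1)$ at each step. In both cases there are infinitely many moves. □
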